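# Sharp Stationarity Results for Linearly Constrained Generating Set Search Without a Gradient Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolda, Lewis, and Torczon bounded the stationarity measure $\chi$ at unsuccessful iterations of generating set search by a multiple of $\Delta+\rho(\Delta)/\Delta$, where $\Delta$ is the step-length parameter and $\rho$ is the forcing function. Their constant depends on a bound for the gradient over a level set. We determine what remains true when the objective is only bounded below, with Lipschitz gradient, on the feasible polyhedron. We assume that the direction lengths and step-length update factors are bounded above and away from zero, and that $\rho(t)/t$ is strictly increasing.

For this class of methods, $\liminf_k\chi(x_k)=0$ is guaranteed if and only if $\int_0^1\rho(t)t^{-3}\,dt=\infty$. The step-length stopping test is asymptotically reliable if and only if $\liminf_{t\downarrow0}\rho(t)/t^2>0$. With the customary quadratic forcing function, reaching $\chi<\epsilon$ takes $2^{\Theta(1/\epsilon)}$ iterations in the worst case. With $\rho(t)=t^{3/2}$ it takes $\Theta(\epsilon^{-3})$, and no admissible forcing function gives $o(\epsilon^{-3})$. The lower bounds are attained in three variables with bound constraints, for every polling order, by compass search that rejects infeasible trial points.

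**Key words.** direct search, generating set search, linear constraints, sufficient decrease, stopping criteria, lower bounds

## 1. Introduction.

We study feasible iterates generating set search (GSS) methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n \mid Ax\le b\}.\tag{1.1}$$

Such a method tries steps whose lengths are governed by a parameter $\Delta_k$. It accepts a step that lowers $f$ by more than $\rho(\Delta_k)$, and it reduces $\Delta_k$ when it finds none.

Kolda, Lewis, and Torczon [5] proved that a standard measure of stationarity satisfies

$$\chi(x_k)\le C\bigl(\Delta_k+\rho(\Delta_k)/\Delta_k\bigr)\tag{1.2}$$

at unsuccessful iterations. They deduced that $\liminf_k\chi(x_k)=0$ for every forcing function, and that a small $\Delta_k$ is a sound reason to stop. They assume that the initial level set is bounded, and $C$ depends on the largest gradient over that set. The $O(\epsilon^{-2})$ complexity bound of Gratton, Royer, Vicente, and Zhang [3] also assumes a bounded gradient.

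The unconstrained theory needs no such assumption. If $f$ is bounded below and has a Lipschitz gradient, then $\rho(t)=at^p$ gives the complexity bound $O(\epsilon^{-p/\min\{p-1,1\}})$, which is smallest for $p=2$ [10]. One might therefore expect the assumption in [5] to be removable.

A small example shows the difficulty. Let $\rho(\Delta)=\Delta^2$ and $t=2^{-J}$, and minimize $f(s,y)=s(y-2t)$ over $[0,1/t]\times[0,1]$. Start compass search at $(0,t/2)$ with unit step, reject infeasible points, and halve the step after each failure. The step falls to $t$, the iterates travel to $(1/t,t/2)$, and the poll fails there with $\chi\ge1/2$. Yet the Hessian, the initial gradient, and the initial optimality gap all have size at most 2. A Lagrange multiplier has grown while the iterates moved alongside a constraint.

We find the exact size of this effect. Our constants may depend on the Lipschitz constant, the initial gradient, and the initial optimality gap, but not on the size of the level set. Under the conditions of §3, the results are as follows.

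1. At an unsuccessful iteration whose step length $\Delta$ is the smallest so far, the sharp replacement for (1.2) is
$$\chi\le C\min\Bigl\{1,\ \frac{\rho(\Delta)}{\Delta}+\frac{\Delta^2}{\rho(\Delta)}\Bigr\}.$$
The best attainable order is therefore $\Delta^{1/2}$.

2. The value of $\chi$ at the returned point is guaranteed to vanish with the stopping tolerance if and only if $\liminf_{t\downarrow0}\rho(t)/t^2>0$.

3. The conclusion $\liminf_k\chi(x_k)=0$ is guaranteed if and only if $\int_0^1\rho(t)t^{-3}\,dt=\infty$.

4. For $\rho(t)=at^p$, the worst-case number of iterations needed to reach $\chi<\epsilon$ is given by the table.

| $1<p\le3/2$ | $3/2\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| $\Theta(\epsilon^{-p/(p-1)})$ | $\Theta(\epsilon^{-p/(2-p)})$ | $2^{\Theta(1/\epsilon)}$ | $\infty$ |

The upper bounds hold on every polyhedron. The lower bounds use nonconvex objectives on a box in $\mathbb R^3$. They apply to the main algorithm of [5] when infeasible trial points are rejected, and to the single-cone algorithm of [5, Appendix B].

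The lower bounds do not apply to polls that also take shortened steps onto nearby faces. Nor do they apply to the polling sets of Roberts and Royer [7], which must represent all short feasible displacements. The closest earlier examples that we know are Audet's [1]. They show that several conclusions of pattern search theory cannot be strengthened, but they do not concern the forcing function or the growth of multipliers.

Notation is fixed in §2, and the algorithms are described in §3. We construct the examples in §4 and prove the main results in §5. Appendix A contains the polyhedral geometry. Appendix B gives two variations in which an estimate of the form (1.2) holds with no gradient bound.

## 2. Notation and measures of stationarity.

Norms are Euclidean, and the rows $a_i^T$ of $A$ are nonzero. For $x\in\Omega$ and $r\ge0$, let

$$I(x,r)=\{i\mid b_i-a_i^Tx\le r\|a_i\|\},\qquad T(x,r)=\{w\mid a_i^Tw\le0\text{ for all }i\in I(x,r)\}.$$

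These definitions give

$$w\in T(x,r),\ \|w\|\le r\quad\Longrightarrow\quad x+w\in\Omega.\tag{2.1}$$

We write $v_T$ for the projection of $v$ onto a closed convex cone $T$. Since $v-v_T$ lies in the polar cone,

$$v^Tw\le\|v_T\|\,\|w\|\qquad\text{for all }w\in T.\tag{2.2}$$

As in [2, 5], stationarity is measured by

$$\chi(x)=\max\{-\nabla f(x)^Tw\mid x+w\in\Omega,\ \|w\|\le1\}.$$

**Assumption 2.1.** The function $f$ is continuously differentiable on a neighborhood of $\Omega$, and $x_0\in\Omega$. For some $M$, the gradient is $M$-Lipschitz on $\Omega$, $\|\nabla f(x_0)\|\le M$, and $f(x_0)-\inf_\Omega f\le M$.

We then say that the problem has *data bounded by $M$*. If $w$ attains $\chi(x)$, then $f(x+w)\le f(x)-\chi(x)+M/2$. Consequently,

$$\chi(x)\le 3M/2\qquad\text{whenever }x\in\Omega\text{ and }f(x)\le f(x_0).\tag{2.3}$$

## 3. The GSS algorithms under consideration.

**Algorithm 3.1.** Let $x_0\in\Omega$ and $\Delta_0>0$. For $k=0,1,2,\dots$:

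> **Step 1.** Choose a finite set of directions $\mathcal D_k$. For each $d\in\mathcal D_k$, choose a feasible trial point $x_k+\lambda d$ with $0\le\lambda\le\Delta_k$. Take $\lambda=\Delta_k$ whenever this is feasible.
>
> **Step 2.** If some trial point has value less than $f(x_k)-\rho(\Delta_k)$, let $x_{k+1}$ be any such point and set $\Delta_{k+1}=\phi_k\Delta_k$.
>
> **Step 3.** Otherwise, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$.

The sets of successful and unsuccessful iterations are denoted by $\mathcal S$ and $\mathcal U$.

**3.1. Search directions.** Fix $c_{\min}>0$. We say that $\mathcal D_k$ *covers* a cone $T$ if it contains a set $\mathcal G$ of generators of $T$ such that

$$\max_{d\in\mathcal G}\frac{v^Td}{\|d\|}\ge c_{\min}\|v_T\|\qquad\text{whenever }v_T\ne0.$$

> **Condition 1.** There are constants with $0<\beta_{\min}\le\|d\|\le\beta_{\max}$ for all $k$ and all $d\in\mathcal D_k$.

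> **Condition 2.** For some $\Delta_*>0$, the set $\mathcal D_k$ covers $T(x_k,\beta_{\max}\Delta_k)$ whenever $\Delta_k\le\Delta_*$.

Condition 2 follows from Condition 1 of [5], which requires covering $T(x_k,r)$ for all $r$ up to a fixed radius. Unlike [5], we also bound the lengths of any optional directions, because we must control the distance traveled.

We recall the basic estimate [5, Theorems 4.3 and B.1]. Let $k\in\mathcal U$ and $v=-\nabla f(x_k)$. Suppose that $\mathcal D_k$ covers $T$ and that each generator is tried with $\lambda\ge\tilde\Delta>0$. Each such trial fails, so

$$-\rho(\Delta_k)\le f(x_k+\lambda d)-f(x_k)\le-\lambda v^Td+\tfrac12M\lambda^2\|d\|^2.$$

Dividing by $\lambda\|d\|$ and choosing the best generator gives

$$c_{\min}\|v_T\|\le M\beta_{\max}\Delta_k+\frac{\rho(\Delta_k)}{\beta_{\min}\tilde\Delta}.\tag{3.1}$$

For $T=T(x_k,\beta_{\max}\Delta_k)$, (2.1) allows us to take $\tilde\Delta=\Delta_k$.

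**3.2. Sufficient decrease and step lengths.**

> **Condition 3.** The function $\sigma(t)=\rho(t)/t$ is positive, continuous, and strictly increasing on $(0,\infty)$, and $\sigma(t)\to0$ as $t\downarrow0$.

This holds for $\rho(t)=at^p$ with $a>0$ and $p>1$.

> **Condition 4.** There are constants with $0<\theta_{\min}\le\theta_k\le\theta_{\max}<1\le\phi_k\le\phi_{\max}$.

Let $\underline\Delta_k=\min_{i\le k}\Delta_i$. For a tolerance $\tau\in(0,\Delta_0]$, let $k(\tau)$ be the first $k$ with $\Delta_{k+1}<\tau$. The stopping test of [5] returns $x_{k(\tau)}$. Lemma 5.1 shows that this index exists. By its definition,

$$k(\tau)\in\mathcal U,\qquad\tau\le\underline\Delta_{k(\tau)}\le\Delta_{k(\tau)}<\tau/\theta_{\min}.\tag{3.2}$$

**3.3. Compass search.** By *compass search* we mean Algorithm 3.1 on a box, with the $2n$ signed coordinate directions, $\Delta_0=1$, $\theta_k=1/2$, and $\phi_k\in\{1,2\}$. Infeasible steps are rejected by taking $\lambda=0$. A *run* may make any choice of $\phi_k$ and any choice among the acceptable trial points. Both complete and opportunistic polling are thus included.

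The coordinate directions cover every $T(x,r)$ with $c_{\min}=n^{-1/2}$. Hence compass search belongs both to our class and to the main class of [5].

The single-cone variant polls only the coordinate directions in $T(x_k,\Delta_k)$. Any feasible trial point that it omits lies on the boundary. In the examples of §4 every acceptable trial point is interior, so the two variants have the same runs.

## 4. A family of examples.

All the examples use

$$\Omega_0=[0,\infty)\times[0,1]^2,\qquad x=(s,y,z),\qquad x_0=(0,\tfrac13,\tfrac23).$$

For $j\ge-1$, put $t_j=2^{-j}$ and $\sigma_j=\sigma(t_j)$. Let $\bar\sigma=\sigma(2)$.

The binary digits of $1/3$ and $2/3$ alternate, so compass search lowers $y$ and $z$ at alternate step lengths. We give a large partial derivative to the variable that cannot yet be lowered. Before its turn comes, a long passage in the $s$ direction transfers the large derivative to the other variable. The weights $\omega_j$ below specify how much nonstationarity is carried from one step length to the next.

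**Proposition 4.1.** *Let $\rho$ satisfy Condition 3, let $J\ge0$ be an integer, and let $\omega_j\in[0,1]$, $j\ge-1$, satisfy*

$$W=\sum_{j\ge-1}\omega_j\frac{\sigma_j}{t_j}<\infty.$$

*Assume either that the nonzero $\omega_j$ are all equal or that $\rho(t)=at^2$. Then there is an objective on $\Omega_0$, with data bounded by*

$$\max\{50,\ 5+12W+29\bar\sigma+\bar\sigma^2\},\tag{4.1}$$

*for which every run of compass search has the following properties. Here $k_j=k(t_j)$ for $j\ge0$, and $k_{-1}=-1$.*

*(a) For $j\ge0$, we have $\Delta_{k_j}=\underline\Delta_{k_j}=t_j$ and $\chi(x_{k_j})\ge\max\{\sigma_j,\omega_j\}$.*

*(b) If $k_{j-1}<k\le k_j$, then $\chi(x_k)\ge\min\{\omega_{j-1},\omega_j\}$. If in addition $\omega_j=0$, then $\chi(x_k)\ge\sigma_j$.*

*(c) $k_J\ge1/\rho(t_J)$.*

*Proof.* **Step 1: the lengths of the passages.** For $j\ge0$, let $m_j=\max\{\omega_{j-1},\omega_j\}/t_j$. Since $\sigma_j\to0$, there are numbers $e_j>0$ with $\sum e_j=\infty$ and $\sum\sigma_je_j\le1$. Put

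$$\ell_j=m_j+\sqrt{m_j}+e_j\quad(j\ne J),\qquad\ell_J=m_J+\sqrt{m_J}+e_J+1/\sigma_J.$$

The inequality $\sigma_j/t_j\le2\sigma_{j-1}/t_{j-1}$ gives $\sum_{j\ge0}\sigma_jm_j\le3W$. Also,

$$\sum_{j:\,m_j<1}\sigma_j\sqrt{m_j}\le4\bar\sigma.$$

Indeed, if the nonzero weights all equal $\omega$, then each nonzero $m_j$ equals $\omega2^j$, and we sum a geometric series. If $\rho(t)=at^2$, we use $\sum_{j\ge0}\sigma_j=\bar\sigma$. Since $\sqrt{m_j}\le m_j$ for the remaining indices,

$$\sum_{j\ge0}\sigma_j\ell_j\le6W+4\bar\sigma+2.\tag{4.2}$$

Let $\delta_j=\sigma_{j-1}-\sigma_j>0$. Let $L_j$ be the least integer multiple of $t_j$ with $L_j\ge\ell_j+\delta_j+5t_j$. Set $s_0=0$ and $s_{j+1}=s_j+L_j$, so that $s_j\to\infty$.

**Step 2: the profile in the $s$ direction.** On $[s_j,s_{j+1}]$, define

$$h(s)=\max\Bigl\{\sigma_{j-1}-(s-s_j-2t_j)_+,\ \ \sigma_j+\min\{\sigma_j,\delta_j\}\frac{s_{j+1}-s}{L_j}\Bigr\}.$$

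This function equals $\sigma_{j-1}$ on $[s_j,s_j+2t_j]$ and equals $\sigma_j$ at $s_{j+1}$. The pieces therefore form a positive, nonincreasing, 1-Lipschitz function. Let $F(s)=-\int_0^sh$.

For each $j\ge-1$, we have $h>\sigma_j$ on $[0,s_{j+1})$, $h=\sigma_j$ on $[s_{j+1},s_{j+1}+t_j]$, and $h\le\sigma_j$ afterward. Thus, for $s\ge0$,

$$F(s)-F(s+t_j)>\rho(t_j)\quad\Longleftrightarrow\quad s<s_{j+1}.\tag{4.3}$$

On $[s_j+2t_j+\delta_j,\,s_{j+1}]$ we have $h\le2\sigma_j$, and this interval has length at most $\ell_j+4t_j$. Using $\sum_{j\ge0}t_j=2$, $\sum_{j\ge0}\delta_j=\bar\sigma$, and (4.2), we find

$$\int_0^\infty h\le\sum_{j\ge0}\bigl[\bar\sigma(2t_j+\delta_j)+2\sigma_j(\ell_j+4t_j)\bigr]\le4+12W+28\bar\sigma+\bar\sigma^2.\tag{4.4}$$

**Step 3: the objective.** Let $\zeta(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 to the left and by 1 to the right. Then $|\zeta'|\le3/2$, and $\zeta'$ is 6-Lipschitz. Put

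$$\zeta_{-1}\equiv1,\qquad\zeta_j(s)=\zeta\Bigl(\frac{s-s_j-4t_j}{\ell_j}\Bigr)\quad(j\ge0),\qquad\psi_j=\zeta_j-\zeta_{j+1}.$$

For $j\ge0$, the function $\zeta_j$ vanishes for $s\le s_j+4t_j$ and equals 1 for $s\ge s_{j+1}-t_j$. The $\psi_j$ therefore form a locally finite, nonnegative partition of unity. Moreover,

$$\psi_{j-1}=1-\zeta_j\quad\text{and}\quad\psi_j=\zeta_j\qquad\text{on }[s_j-2t_j,\ s_{j+1}+2t_j],\tag{4.5}$$

and all other $\psi_i$ vanish there.

Let $u_j$ denote the coordinate $y$ when $j$ is even and the coordinate $z$ when $j$ is odd. Define

$$f(s,y,z)=F(s)+\bar\sigma(y+z)+\sum_{j\ge-1}\omega_j\psi_j(s)\Bigl(\frac{3u_j}{t_j}-1\Bigr).\tag{4.6}$$

With $h=\bar\sigma$ for $s<0$, this is a $C^1$ function on $\mathbb R^3$.

We have $f(x_0)=\bar\sigma$ and $f\ge-1-\int_0^\infty h$ on $\Omega_0$. By (4.4), the initial gap is at most (4.1). So is $\|\nabla f(x_0)\|\le3\bar\sigma+3/2$.

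The gradient is continuous and piecewise smooth. Consider the part of $\Omega_0$ where $s_j\le s\le s_{j+1}$. There $|3u_i/t_i-1|\le3/t_j$ for $i\in\{j-1,j\}$, so (4.5) gives

$$|f_{ss}|\le1+\frac{36m_j}{\ell_j^2}\le37,\qquad|f_{sy}|,\ |f_{sz}|\le\frac{9m_j}{2\ell_j}\le\frac92.$$

The second derivatives in $(y,z)$ vanish. Hence $\nabla f$ is 50-Lipschitz on $\Omega_0$.

**Step 4: the runs.** We show by induction that every run passes through stages $j=0,1,2,\dots$. Stage $j$ begins with $s=s_j$ and step length $t_j$. Throughout the stage,

$$s\in\{s_j,s_j+t_j,\dots,s_{j+1}\},\quad\Delta_k\in\{t_j,2t_j\},\quad u_{j-1}=\tfrac23t_j,\quad u_j\in\{\tfrac13t_j,\tfrac43t_j\}.\tag{4.7}$$

The initial state begins stage 0.

Suppose that (4.7) holds. Both trial points in the $s$ direction lie in the interval of (4.5). On that interval, with $y$ and $z$ at their current values,

$$f=F(s)+\alpha\zeta_j(s)+\text{constant},\qquad\alpha=\begin{cases}0,&u_j=t_j/3,\\3\omega_j,&u_j=4t_j/3.\end{cases}\tag{4.8}$$

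There are three kinds of step to examine.

*Steps in $y$ or $z$.* Both partial derivatives are at least $\bar\sigma$, so raising either variable fails. Lowering one is feasible only when $\Delta_k=t_j$ and the variable is $u_j=4t_j/3$. That step is acceptable, since it lowers $f$ by at least $\bar\sigma t_j>\rho(t_j)$.

*Steps that increase $s$.* Since $\zeta_j$ is nondecreasing, the decrease in $f$ is at most the decrease in $F$, with equality if $\alpha=0$. By (4.3), a step of length $2t_j=t_{j-1}$ fails. A step of length $t_j$ fails if $s=s_{j+1}$. It is acceptable if $s<s_{j+1}$ and $\alpha=0$.

*Steps that decrease $s$.* If $\alpha=0$, any feasible such step raises $f$. If $\alpha>0$, then $u_j$ has not yet been lowered. The run has then visited each of $s_j,s_j+t_j,\dots,s$ on the current line, with decreasing values of $f$. A trial point with first coordinate at least $s_j$ is one of these earlier points. A trial point to the left of $s_j$ has a larger value than the point at $s_j$, since $\zeta_j$ vanishes at both. In every case the step fails.

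It follows that each iteration with $\Delta_k=2t_j$ is unsuccessful and restores the step length $t_j$. An iteration with $\Delta_k=t_j$ is unsuccessful exactly when $s=s_{j+1}$ and $u_j=t_j/3$. The run reaches this state after $L_j/t_j$ forward steps and at most one step in $u_j$, taken in some order, and (4.7) holds until then.

The resulting unsuccessful iteration is $k_j$. After it, the step length is $t_{j+1}$, $u_j=\frac23t_{j+1}$, and $u_{j+1}=u_{j-1}=\frac43t_{j+1}$. This begins stage $j+1$ and completes the induction. It also proves (c), since $L_J/t_J\ge1/(\sigma_Jt_J)$.

**Step 5: the measure of stationarity.** At each iterate, the displacement $(0,-y,-z)$ is feasible and has norm less than 1. In stage $j$, (4.5)–(4.7) give

$$\chi(x_k)\ge yf_y+zf_z\ge\omega_{j-1}\bigl(1-\zeta_j(s)\bigr)+\omega_j\zeta_j(s).\tag{4.9}$$

When $\alpha=0$, the displacement $(1,0,0)$ gives $\chi(x_k)\ge h(s)\ge\sigma_j$. These inequalities prove (b). At iteration $k_j$ we have $\alpha=0$ and $\zeta_j(s)=1$, which proves (a). ∎

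We write $M_\rho$ for the value of (4.1) at $W=1$. It depends only on $\rho$.

## 5. Stationarity results.

Throughout this section, Assumption 2.1 and Conditions 1–4 are in force. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $A$, $M$, $\rho$, $\Delta_0$, and the constants in the conditions. In particular, they do not depend on $b$.

The distance traveled is controlled by

$$R_k=1+\sum_{i\in\mathcal S,\ i<k}\Delta_i.$$

**Lemma 5.1.** *We have $\sum_{i\in\mathcal S}\rho(\Delta_i)\le M$ and $\Delta_k\to0$. For every $k\in\mathcal U$,*

$$\chi(x_k)\le C\bigl(\sigma(\Delta_k)+\Delta_kR_k\bigr).\tag{5.1}$$

*Proof.* Summing the accepted decreases gives the first claim. If $\mathcal S$ is finite, repeated contraction gives $\Delta_k\to0$. Otherwise $\Delta_i\to0$ along $\mathcal S$, and each later step length is at most $\phi_{\max}$ times the step length at the preceding success.

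Let $k\in\mathcal U$. If $\Delta_k>\Delta_*$, then (5.1) follows from (2.3). Otherwise, apply Proposition A.2 with $r=\beta_{\max}\Delta_k$. Bound $\|v_T\|$ by (3.1), and use

$$\|\nabla f(x_k)\|\le M+M\|x_k-x_0\|\le M(1+\beta_{\max})R_k.\qquad∎$$

The next lemma measures the decrease in $f$ that must be spent to keep $\Delta_kR_k$ away from zero.

**Lemma 5.2.** *Let $\eta>0$ and $k'\le k$. Suppose that $\Delta_iR_i\ge\eta$ for $i=k'$ and for every $i\in\mathcal U$ with $k'\le i<k$. Then $\Delta_iR_i\ge\theta_{\min}\eta$ for all $k'\le i\le k$, and*

$$\int_{R_{k'}}^{R_k}\sigma(\theta_{\min}\eta/R)\,dR\le M.$$

*Proof.* Compare $i$ with the last unsuccessful iteration in $[k',i)$, or with $k'$ if there is none. Since then, the step length has been contracted at most once and $R$ has not decreased. This proves the first claim.

For successful $i\in[k',k)$, we have $R_{i+1}-R_i=\Delta_i$. Monotonicity of $\sigma$ then gives

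$$\rho(\Delta_i)=\Delta_i\sigma(\Delta_i)\ge\int_{R_i}^{R_{i+1}}\sigma(\theta_{\min}\eta/R)\,dR.$$

Sum over these $i$ and apply Lemma 5.1. ∎

We begin with the replacement for [5, Theorem 4.4].

**Theorem 5.3.** *(i) For every $k\in\mathcal U$,*

$$\chi(x_k)\le C\min\Bigl\{1,\ \sigma(\Delta_k)+\frac{\Delta_k}{\sigma(\underline\Delta_k)}\Bigr\}.$$

*(ii) For each $t=2^{-J}$, $J\ge0$, there is a problem on $\Omega_0$ with data bounded by $M_\rho$ such that every run of compass search has $\Delta_{k(t)}=\underline\Delta_{k(t)}=t$ and*

$$\chi(x_{k(t)})\ge\max\bigl\{\sigma(t),\ \min\{1,t/\sigma(t)\}\bigr\}\ge\sqrt t.$$

*Proof.* For successful $i<k$, we have $\Delta_i\le\rho(\Delta_i)/\sigma(\underline\Delta_k)$. Hence

$$R_k\le\frac{\sigma(\Delta_0)+M}{\sigma(\underline\Delta_k)}.$$

Part (i) follows from (5.1) and (2.3).

For (ii), take $\omega_J=\min\{1,t_J/\sigma_J\}$ and all other weights zero. Then $W\le1$, and Proposition 4.1(a) applies. ∎

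By (3.2), the choice $\rho(t)=at^{3/2}$ returns a point with $\chi=O(\sqrt\tau)$, and no admissible choice has a better uniform order. Quadratic forcing gives no uniform bound that tends to zero. On a fixed problem, it is exactly the borderline case.

**Theorem 5.4.** *(i) If $\liminf_{t\downarrow0}\rho(t)/t^2>0$, then $\chi(x_{k(\tau)})\to0$ as $\tau\downarrow0$.*

*(ii) Otherwise, there is a problem on $\Omega_0$ for which every run of compass search has $\limsup_{\tau\downarrow0}\chi(x_{k(\tau)})\ge1$.*

*(iii) Let $\rho(t)=at^2$, and let $(\omega_j)_{j\ge0}$ be any summable sequence in $[0,1]$. There is a problem on $\Omega_0$ for which every run of compass search has $\chi(x_{k(2^{-j})})\ge\omega_j$ for all $j$.*

*Proof.* In case (i), Lemma 5.1 gives $\sum_{i\in\mathcal S}\Delta_i^2<\infty$. By (3.2),

$$\theta_{\min}\Delta_{k(\tau)}R_{k(\tau)}\le\tau+\sum_{i\in\mathcal S}\Delta_i\min\{\tau,\Delta_i\}.$$

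The right side tends to zero by dominated convergence. So does $\sigma(\Delta_{k(\tau)})$, and (5.1) proves (i).

If $t_j\le t<2t_j$, then $\sigma_j/t_j\le4\rho(t)/t^2$. In case (ii), there is therefore an infinite set of indices over which $\sum\sigma_j/t_j\le1$. Apply Proposition 4.1(a) with weight 1 on these indices and weight 0 elsewhere.

For (iii), set $\omega_{-1}=0$. Then $W=a\sum\omega_j$ is finite, and Proposition 4.1(a) applies again. ∎

The subsequential convergence result [5, Theorem 4.5] has a different threshold.

**Theorem 5.5.** *If*

$$\int_0^1\frac{\rho(t)}{t^3}\,dt=\infty,\tag{5.2}$$

*then $\liminf_{k\in\mathcal U}\chi(x_k)=0$. If (5.2) fails, there is a problem on $\Omega_0$ for which every run of compass search has $\chi(x_k)\ge1$ for all $k$.*

*Proof.* Suppose that $\liminf_{k\in\mathcal U}\chi(x_k)>0$. Since $\sigma(\Delta_k)\to0$, (5.1) yields $\eta>0$ and $k'\in\mathcal U$ such that $\Delta_kR_k\ge\eta$ for all unsuccessful $k\ge k'$. In particular, $R_k\to\infty$. Put $\eta'=\theta_{\min}\eta$. Lemma 5.2 and the substitution $t=\eta'/R$ give

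$$\eta'\int_0^{\eta'/R_{k'}}\frac{\rho(t)}{t^3}\,dt\le M.$$

Thus (5.2) fails.

Conversely, suppose that the integral is finite. For $j\ge1$,

$$\int_{t_j}^{2t_j}\frac{\sigma(t)}{t^2}\,dt\ge\frac{\sigma_j}{2t_j},$$

so $\sum\sigma_j/t_j<\infty$. Apply Proposition 4.1(b) with every weight equal to 1. ∎

This failure is visible in function values as well. The objective (4.6) is affine in $(y,z)$. By (4.7) and (4.9), every iterate in the last example is within distance $2\Delta_k$ of a feasible point whose value is lower by at least 1.

The two thresholds are distinct. The function $\rho(t)=t^2/\log(e+1/t)$ satisfies (5.2) but falls under Theorem 5.4(ii).

We turn to complexity. Let $N(\epsilon)$ be the first $k$ with $\chi(x_k)<\epsilon$, or $\infty$ if there is none. For $\rho(t)=at^p$ with $p>2$, Theorem 5.5 already gives a problem with $N(\epsilon)=\infty$ for all $\epsilon\le1$.

**Theorem 5.6.** *Let $\rho(t)=at^p$ with $1<p\le2$, put $\mu=\min\{p-1,2-p\}$, and let $0<\epsilon\le c$ for a sufficiently small constant $c$.*

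*(i) If $p<2$, then $N(\epsilon)\le C\epsilon^{-p/\mu}$. If $p=2$, then $N(\epsilon)\le e^{C/\epsilon}$.*

*(ii) There is a problem on $\Omega_0$, with data bounded by $M_\rho$, for which every run of compass search has $N(\epsilon)\ge c\epsilon^{-p/\mu}$ if $p<2$, and $N(\epsilon)\ge e^{c/\epsilon}$ if $p=2$.*

*Proof.* Let $n_k$ be the number of successes before iteration $k$. Then

$$n_k\le M/\rho(\underline\Delta_k),\qquad\underline\Delta_k\le\Delta_0\,\phi_{\max}^{\,n_k}\,\theta_{\max}^{\,k-n_k}.$$

Taking logarithms in the second inequality and using the first gives

$$k\le C\underline\Delta_k^{-p}.\tag{5.3}$$

Let $p<2$. Theorem 5.3 and (3.2) give $\chi(x_{k(\tau)})\le C\tau^\mu$ for $\tau\le\min\{1,\Delta_0\}$. Take $\tau$ to be a sufficiently small multiple of $\epsilon^{1/\mu}$. Then $N(\epsilon)\le k(\tau)\le C\epsilon^{-p/\mu}$.

Let $p=2$, and let $k\le N(\epsilon)$ be finite. Since $R_i\ge1$, (5.1) gives $\chi(x_i)\le C\Delta_iR_i$ on $\mathcal U$. Lemma 5.2 therefore applies with $k'=0$ and $\eta$ a small multiple of $\epsilon$. It gives

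$$a\theta_{\min}\eta\log R_k\le M,\qquad\underline\Delta_k\ge\theta_{\min}\eta/R_k.$$

Hence $\underline\Delta_k\ge e^{-C/\epsilon}$, and (5.3) completes the proof of (i).

For (ii), suppose that $\epsilon\le1$ and that $J\ge0$ satisfies

$$\sigma_J\ge\epsilon\qquad\text{or}\qquad\epsilon\sum_{j=-1}^{J}\frac{\sigma_j}{t_j}\le1.\tag{5.4}$$

In the first case, take all weights zero. In the second, take $\omega_j=\epsilon$ for $j\le J$ and $\omega_j=0$ afterward. Either way $W\le1$, and Proposition 4.1(b) and (c) give

$$N(\epsilon)>k_J\ge1/\rho(t_J).\tag{5.5}$$

For $p\le3/2$, the first alternative in (5.4) can be met with $t_J\le C\epsilon^{1/(p-1)}$. For $3/2\le p<2$, the sum in (5.4) is at most $Ct_J^{p-2}$, so the second alternative can be met with $t_J\le C\epsilon^{1/(2-p)}$. For $p=2$, the sum equals $a(J+2)$, and we take $J=\lfloor1/(a\epsilon)\rfloor-2$. Substitution in (5.5) proves (ii). ∎

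The best exponent in Theorem 5.6 is 3, attained at $p=3/2$. Forcing functions other than powers cannot improve on it.

**Corollary 5.7.** *For every $\rho$ satisfying Condition 3, there are arbitrarily small $\epsilon$, and corresponding problems on $\Omega_0$ with data bounded by $M_\rho$, for which every run of compass search has $N(\epsilon)\ge c\epsilon^{-3}$.*

*Proof.* The implication from (5.4) to (5.5) used only Condition 3. If $\sigma_J\ge\sqrt{t_J}$ for infinitely many $J$, take $\epsilon=\sigma_J$ for large such $J$. Then $1/\rho(t_J)\ge\epsilon^{-3}$.

Otherwise, there is $K$ with $\sigma_j\le K\sqrt{t_j}$ for all $j\ge-1$. The sum in (5.4) is then at most $4K/\sqrt{t_J}$. Taking $\epsilon=\sqrt{t_J}/(4K)$ gives $1/\rho(t_J)\ge\epsilon^{-3}/(64K^4)$. ∎

The lower bounds in Theorems 5.3 and 5.6 and Corollary 5.7 also hold on compact boxes. Adding the constraint $s\le s_{J+1}+3$ changes nothing through iteration $k_J$. Thus boundedness of each level set does not help unless its size, or the gradient on it, enters the estimate.

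## 6. Conclusions.

The gradient bound in [5] cannot simply be dropped. Without it, the forcing function must meet two competing requirements. It must be small so that a failed poll is informative, which accounts for the term $\rho(\Delta)/\Delta$. It must also be large so that the iterates cannot travel far for little decrease, which accounts for the term $\Delta^2/\rho(\Delta)$. The two balance at $\rho(\Delta)=\Delta^{3/2}$.

The effect can be extreme for the choice $\rho(\Delta)=10^{-4}\Delta^2$ suggested in [5]. Take $\omega_j=1$ for $j\le9998$ and $\omega_j=0$ afterward. Proposition 4.1 gives a problem with data bounded by 50 on which $\chi(x_k)\ge1$ until the step length has fallen below $2^{-9998}$.

These are worst-case statements about nonconvex objectives adapted to the starting point, and they do not describe typical runs. They also depend on how the poll treats nearby faces. Covering all the nearby cones and shortening infeasible steps restores (1.2), as Appendix B shows.

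## Appendix A. Geometric results on feasible displacements.

We use Rockafellar's conformal decomposition [8], which Tseng and Yun [9] applied to coordinate descent under linear constraints. The proof of the form we need is short.

**Proposition A.1.** *There is $\nu\in(0,1]$, depending only on $A$, with the following property. If $x\in\Omega$, $x+w\in\Omega$, and $w\ne0$, then $w$ is a sum of at most $n$ nonzero vectors $g$, each of which satisfies:*

*(a) $\|g\|^2\le w^Tg$, and hence $\|g\|\le\|w\|$;*

*(b) $x+w-g\in\Omega$;*

*(c) $g\in T(x,r)$ whenever $0\le r<\nu\|g\|$.*

*Proof.* The coordinate hyperplanes and the hyperplanes $a_i^Tu=0$ divide $\mathbb R^n$ into finitely many closed, pointed cones. Let $\nu$ be the least of 1 and the positive numbers $a_i^Tu/\|a_i\|$, where $u$ ranges over the unit generators of their extreme rays.

By Carathéodory's theorem, $w$ is a sum of at most $n$ nonzero vectors on extreme rays of one such cone. They lie in a common orthant, so their pairwise inner products are nonnegative. This gives (a).

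For each $i$, the numbers $a_i^Tg$ are all nonnegative or all nonpositive. Therefore

$$a_i^T(w-g)\le\max\{0,a_i^Tw\}\le b_i-a_i^Tx,$$

which is (b). If $a_i^Tg>0$, then

$$\nu\|a_i\|\,\|g\|\le a_i^Tg\le a_i^Tw\le b_i-a_i^Tx.$$

Thus $i\notin I(x,r)$ for $r<\nu\|g\|$, which proves (c). ∎

Let $q(x)=P_\Omega(x-\nabla f(x))-x$, where $P_\Omega$ is the projection onto $\Omega$. The first inequality below is a version of [5, Proposition A.3]. In the second, the size of the gradient does not multiply $r$.

**Proposition A.2.** *Let $x\in\Omega$, $r\ge0$, $T=T(x,r)$, and $v=-\nabla f(x)$. Then*

$$\chi(x)\le n\max\{\|v_T\|,\ r\|v\|/\nu\},\qquad\|q(x)\|\le n\max\{\|v_T\|,\ r/\nu\}.$$

*Proof.* Suppose that $\chi(x)>0$, and decompose a maximizing $w$. Some summand has $v^Tg\ge\chi(x)/n$ and $\|g\|\le1$. If $\|g\|\le r/\nu$, then $v^Tg\le r\|v\|/\nu$. Otherwise $g\in T$, and (2.2) gives $v^Tg\le\|v_T\|$.

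Now suppose that $q=q(x)\ne0$, and decompose $w=q$. Some summand has $\|g\|\ge\|q\|/n$. Since $x+q-g\in\Omega$, the projection inequality gives $(v-q)^Tg\ge0$. Hence $v^Tg\ge\|g\|^2$. Either $\|g\|\le r/\nu$, or $g\in T$ and (2.2) gives $\|g\|\le\|v_T\|$. ∎

## Appendix B. Results for another measure and for shortened steps.

In this appendix, $\rho$ may be any nonnegative function, including $\rho\equiv0$. We assume Condition 1 and that $\nabla f$ is $M$-Lipschitz on $\Omega$. The constants depend only on $A$, $M$, and the parameters governing the search directions.

Lewis and Torczon [6] proved $\|q(x_k)\|=O(\Delta_k^{1/2})$ at unsuccessful iterations and conjectured $O(\Delta_k)$; see [5, §5]. The conjectured order holds with simple decrease or quadratic forcing, and it requires no gradient bound.

**Theorem B.1.** *Under Condition 2, if $k\in\mathcal U$ and $\Delta_k\le\Delta_*$, then*

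$$\|q(x_k)\|\le C\bigl(\Delta_k+\rho(\Delta_k)/\Delta_k\bigr).$$

*Proof.* Combine Proposition A.2, for $r=\beta_{\max}\Delta_k$, with (3.1). ∎

In particular, $q(x_k)\to0$ along $\mathcal U$ in the example of Theorem 5.5. The measure $q$ does not detect the nearby decrease that remains available there.

**Theorem B.2.** *Suppose that, for a fixed $r_*>0$, the set $\mathcal D_k$ covers $T(x_k,r)$ for every $r\in[0,r_*]$. Suppose also that each direction is tried with the largest feasible $\lambda\le\Delta_k$. Then (1.2) holds for every $k\in\mathcal U$ with $\Delta_k\le1$.*

*Proof.* Assume that $\chi(x_k)>0$, and let $v=-\nabla f(x_k)$. As above, choose a summand $g$ with $v^Tg\ge\chi(x_k)/n$ and $\|g\|\le1$. Put

$$\nu'=\min\{\nu/2,r_*\},\qquad r=\nu'\|g\|,\qquad T=T(x_k,r).$$

Then $0<r\le\min\{1,r_*\}$ and $g\in T$. By (2.2),

$$\chi(x_k)\le(n/\nu')\,r\|v_T\|.$$

By (2.1), inequality (3.1) holds with $\tilde\Delta=\min\{\Delta_k,r/\beta_{\max}\}$. Multiply it by $r$, and use $r\le1$ and $r/\tilde\Delta\le(1+\beta_{\max})/\Delta_k$. ∎

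The examples of §4 show that the two hypotheses of Theorem B.2 are needed together. Compass search covers all the cones but rejects infeasible steps. Its single-cone variant takes the longest admissible step in each of its directions but is required to cover only one cone.

## References

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optimization and Engineering, 5 (2004), pp. 101–122.

[2] A. R. Conn, N. I. M. Gould, and P. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[3] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic feasible descent for bound and linearly constrained problems*, Computational Optimization and Applications, 72 (2019), pp. 525–559.

[4] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM Journal on Optimization, 17 (2006), pp. 943–968.

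[5] T. G. Kolda, R. M. Lewis, and V. Torczon, technical report version of [4], 2003. Theorem, condition, and appendix numbers cited here refer to this version.

[6] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM Journal on Optimization, 10 (2000), pp. 917–941.

[7] L. Roberts and C. W. Royer, *Polling set construction and worst-case complexity for direct search under polyhedral convex constraints*, preprint, 2026.

[8] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, Chapel Hill, 1969, pp. 104–127.

[9] P. Tseng and S. Yun, *Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization*, Journal of Optimization Theory and Applications, 140 (2009), pp. 513–535.

[10] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, 1 (2013), pp. 143–153.
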